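# Products of Resolvents with Vanishing Step Sizes in Finite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the cyclic product of the classical resolvents of $N$ convex subdifferentials on $\mathbb R^d$, with nonincreasing step sizes $\lambda_n$, assuming only that the sum of the subdifferentials has a zero. We prove that the standard steps $\lambda_n=c/\sqrt n$ guarantee convergence of the iterates for every $N$ if and only if $d\le 2$. In the plane, for $N\ge2$, convergence is guaranteed exactly when $\sum\lambda_n=\infty$ and $\lambda_n=O(n^{-1/2})$. In contrast, there are four Lipschitz convex functions on $\mathbb R^3$, and three on $\mathbb R^4$, for which every orbit with steps $c/\sqrt n$ goes to infinity.

We also consider nonsummable steps of order at most $n^{-1/2}(\log n)^{-\beta}$. When $N,d\ge3$ and $(N,d)\ne(3,3)$, the critical value of $\beta$ lies strictly between $0$ and $1/2-1/N$, and it tends to $1/2-1/N$ as $d\to\infty$.

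2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K05, 90C25.

*Key words and phrases.* Contact form, incremental proximal method, monotone mapping, proximal point algorithm, resolvent, step size, subdifferential.

## 1. Introduction

Let $\varphi_1,\dots,\varphi_N:\mathbb R^d\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The problem treated in this paper is to find a point of the set

$$(1.1)\quad Z:=\{x\in\mathbb R^d:\ 0\in\partial\varphi_1(x)+\dots+\partial\varphi_N(x)\},$$

which is always assumed to be nonempty. The simplest method that handles the summands separately multiplies their *classical resolvents* $R_A=(I+A)^{-1}$:

$$(1.2)\quad x_{n+1}=R_{\lambda_n\partial\varphi_N}\cdots R_{\lambda_n\partial\varphi_1}(x_n),\qquad n=1,2,\dots$$

It is also known as the *incremental proximal method*.

For $N=1$, Brézis and Lions [5] showed that $\sum\lambda_n=\infty$ suffices for convergence. Sabach [12] combined products of Bregman resolvents with a projection step and obtained strong convergence in Banach spaces. His theorem assumes that the mappings have a common zero and that the steps stay away from zero. Without a common zero, the steps must in general tend to zero, and one has to decide how fast.

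The classical condition is

$$(1.3)\quad \sum_n\lambda_n=\infty,\qquad\sum_n\lambda_n^2<\infty .$$

Under (1.3), Passty [10] proved weak convergence of weighted averages of the iterates when the sum of the mappings is maximal monotone. Under (1.3) and a Lipschitz-type hypothesis, the iterates themselves converge (see Bertsekas [4], and [2, 11] for Hadamard spaces). However, (1.3) excludes $\lambda_n=c/\sqrt n$, the order of magnitude used in complexity estimates for the function values (see, for instance, [6]). It is therefore natural to ask whether the iterates converge for these steps.

The closest negative result known to us is due to Cominetti, Roshchina and Williamson [7]. It concerns under-relaxed projections, which are the resolvents associated with squared distance functions. They found three compact convex sets in $\mathbb R^3$ whose limit cycles do not converge as the relaxation parameter tends to zero. That example concerns cycles, and not the iterates for a prescribed sequence of steps.

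We show that the answer depends on the dimension. The steps $c/\sqrt n$ always give convergence in the plane. In $\mathbb R^3$ they can send every orbit to infinity, even for four Lipschitz functions.

The examples exploit the skew part of a cycle, which appears only when $N\ge3$ (compare [3]). We use it to place a contact structure in the space of cycles, and then we draw a fractal curve transverse to that structure. Such rough "vertical curves" are known in the Heisenberg group from the work of Kozhevnikov [9] and of Antonelli and Young [1]; the version needed here is constructed explicitly. Our convergence proofs compare iterates with averages of other iterates, an idea familiar from last-iterate analysis [6, 13]. One of them also uses a one-sided multiplier in the spirit of Zames and Falb [14].

Section 2 collects the basic inequalities. Section 3 contains the divergence theorem (Theorem 3.1). In Section 4 we characterize the nonincreasing steps that guarantee convergence in the plane (Theorem 4.1). In Section 5 we relax square summability in every finite dimension (Theorem 5.1). Section 6 draws the consequences and records what is left open.

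## 2. Preliminaries

Throughout, $\{\lambda_n\}$ is positive and nonincreasing. We call it *$(N,d)$-admissible* if the sequence (1.2) converges to a point of $Z$ for every $x_1$ and all $\varphi_1,\dots,\varphi_N$ on $\mathbb R^d$ with $Z\neq\emptyset$. A counterexample for $(N,d)$ yields one for every larger pair, by adding zero functions and dummy coordinates.

The letters $c$ and $C$ denote positive constants which may depend on the data, but not on running indices.

### 2.1. Properties of One Cycle

Put $\mathbf V=(\mathbb R^d)^N$, $\sigma v=\sum_i v^i$, $\mathbf V_0=\ker\sigma$ and $x\mathbf 1=(x,\dots,x)$. Define

$$(Mv)^i:=\tfrac12\sum_{l\le i}v^l-\tfrac12\sum_{l>i}v^l,\qquad P(u,v):=\langle Mu,v-u\rangle .$$

The operator $M-\frac12I$ is skew and $\|M\|\le N/2$. Hence $P$ is concave in its first variable, and

$$(2.1)\quad P(u,v)+P(v,u)=-\tfrac12\|u-v\|^2 .$$

For $v\in\mathbf V_0$ we have $(Mv)^i=v^1+\dots+v^i$. So the compression of $M$ to $\mathbf V_0$ is the inverse of $I$ minus the cyclic shift. It is normal, with eigenvalues $\frac12+\frac{\mathrm i}2\cot(\pi k/N)$, $1\le k<N$. Thus, for $N\ge2$ and $u,v\in\mathbf V_0$,

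$$(2.2)\quad P(u,v)=\tfrac12\langle u,v-u\rangle+\langle Su,v\rangle,\qquad S^*=-S,\quad\|S\|=\tfrac12\cot(\pi/N).$$

Write (1.2) as $y_n^0=x_n$, $y_n^i=R_{\lambda_n\partial\varphi_i}(y_n^{i-1})$, $x_{n+1}=y_n^N$. Set

$$v_n^i:=\frac{y_n^{i-1}-y_n^i}{\lambda_n}\in\partial\varphi_i(y_n^i),\qquad m_n:=\frac{x_n+x_{n+1}}2,\qquad r_n:=\frac{\|x_{n+1}\|^2-\|x_n\|^2}2 .$$

The vectors $Y_n=(y_n^i)_{i=1}^N$ and $v_n=(v_n^i)_{i=1}^N$ satisfy $\lambda_n\sigma v_n=x_n-x_{n+1}$ and $Y_n=m_n\mathbf 1-\lambda_nMv_n$. Consequently, for every $v\in\mathbf V$,

$$(2.3)\quad \lambda_n\langle Y_n,v_n-v\rangle=-r_n-\lambda_n\langle m_n,\sigma v\rangle+\lambda_n^2P(v_n,v).$$

Given $z\in Z$, we say that we take $z$ as the *origin* when we translate $z$ to $0$ and add constants so that $\varphi_i(0)=0$. We then fix $w\in\mathbf V_0$ with $w^i\in\partial\varphi_i(0)$ and put

$$\Phi(Y):=\sum_i\varphi_i(y^i),\qquad\Psi(Y):=\Phi(Y)-\langle w,Y\rangle .$$

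The conjugates satisfy $\varphi_i^*\ge0$ and $\varphi_i^*(w^i)=0$. Moreover, $\Psi\ge0$ and $Z=\{x:\Psi(x\mathbf 1)=0\}$. Indeed, every point of $Z$ minimizes $\sum_i\varphi_i$, while $\Psi(x\mathbf 1)=0$ gives $w^i\in\partial\varphi_i(x)$ for all $i$. In particular, $Z$ is closed and convex.

PROPOSITION 2.1. *With a point of $Z$ as the origin, we have for every $v\in\mathbf V$*

$$(2.4)\quad r_n+\lambda_n\Phi^*(v_n)\le\lambda_n\Phi^*(v)-\lambda_n\langle m_n,\sigma v\rangle+\lambda_n^2P(v_n,v),$$

*and*

$$(2.5)\quad r_n+\lambda_n\Psi(Y_n)+\tfrac14\lambda_n^2\|v_n\|^2\le C\lambda_n^2 .$$

PROOF. Since $Y_n\in\partial\Phi^*(v_n)$, we have $\Phi^*(v_n)-\Phi^*(v)\le\langle Y_n,v_n-v\rangle$. Since $v_n\in\partial\Phi(Y_n)$ and $\Phi(0)=0$, we have $\Psi(Y_n)\le\langle Y_n,v_n-w\rangle$. Now apply (2.3), and use $P(v_n,w)\le\|M\|^2\|w\|^2-\frac14\|v_n\|^2$. □

### 2.2. Blocks of Iterations

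In this subsection $\lambda_n\to0$ and $\sum\lambda_n=\infty$. After discarding finitely many steps, we may assume that $\lambda_1\le1/2$. Fix an origin in $Z$. For $j\ge1$ let

$$I_j:=\{n:2^{-j-1}<\lambda_n\le2^{-j}\},\qquad\rho_j:=\max_J\sum_{n\in J}r_n,$$

where $J$ runs over the subintervals of $I_j$, including the empty one. Let $X_j$ be the largest of the numbers $\|x_n\|$ and $\|x_{n+1}\|$ with $n\in I_j$, and put $X_j=0$ if $I_j$ is empty. When $\rho_j>0$, choose a maximizing interval $J$ and define

$$K_j:=\sum_{n\in J}\lambda_n^2,\qquad U_j:=\frac1{K_j}\sum_{n\in J}\lambda_n^2v_n .$$

PROPOSITION 2.2. *If $\rho_j>0$, then for every $V\in\mathbf V$*

$$(2.6)\quad \frac{\rho_j}{K_j}+2^j\Phi^*(U_j)\le P(U_j,V)+2^{j+1}\big(\Phi^*(V)+X_j\|\sigma V\|\big).$$

*Moreover, with $R:=N\|w\|$,*

$$(2.7)\quad \|U_j\|\le R,\qquad\rho_j\le CK_j,\qquad\Phi^*(U_j)\le C2^{-j},\qquad K_j\|\sigma U_j\|\le2^{1-j}X_j .$$

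PROOF. Sum (2.4) over $J$ and use $2^j\lambda_n^2\le\lambda_n\le2^{j+1}\lambda_n^2$. Jensen's inequality for $\Phi^*$ and for $P(\cdot,V)$ gives (2.6).

For $V=w$, the right side of (2.6) is $\langle MU_j,w\rangle-\frac12\|U_j\|^2$. This yields the first three bounds in (2.7). The last follows by Abel summation from $K_j\sigma U_j=\sum_J\lambda_n(x_n-x_{n+1})$. □

PROPOSITION 2.3. *The sequence $\{x_n\}$ converges to a point of $Z$ in each of the following cases:*

*(i) $\sum_j\rho_j<\infty$ for every choice of the origin in a dense subset of $Z$;*

*(ii) $Z$ is a singleton.*

PROOF. (i) If $n\in I_j$ and $p\ge n$, then $\|x_p\|^2\le\|x_n\|^2+2\sum_{k\ge j}\rho_k$. Thus $\|x_n-z\|$ converges for a dense set of $z\in Z$, and hence for all $z\in Z$. Summing (2.5), we get

$$\sum_{n\le p}\lambda_n\big(\Psi(Y_n)+\tfrac14\lambda_n\|v_n\|^2\big)=o\Big(\sum_{n\le p}\lambda_n\Big).$$

So $\Psi(Y_n)\to0$ and $\lambda_nv_n\to0$ along a subsequence. By lower semicontinuity, $\{x_n\}$ has a cluster point in $Z$, which must be its limit.

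(ii) Let $Z=\{0\}$ and $\varepsilon>0$. The function $\Psi(Y)+\|Y-x\mathbf 1\|$ of $(x,Y)$ is convex and lower semicontinuous, and it vanishes only at the origin. It is therefore bounded below by a positive number when $\|x\|\ge\varepsilon$.

Since $\|Y_n-x_n\mathbf 1\|\le N\lambda_n\|v_n\|$, inequality (2.5) gives $r_n\le-c_\varepsilon\lambda_n$ whenever $n$ is large and $\|x_n\|\ge\varepsilon$. In all cases $r_n\le C\lambda_n^2$. Hence $\limsup\|x_n\|\le\varepsilon$. □

### 2.3. Two Classical Facts

For $0<\alpha<1$ we have $\Gamma(-\alpha)<0$ and

$$(2.8)\quad \int_0^\infty(e^{\mathrm i\tau}-1)\,\tau^{-1-\alpha}\,d\tau=\Gamma(-\alpha)e^{-\mathrm i\pi\alpha/2}.$$

A smooth $1$-form $\omega$ on a three-dimensional manifold is a *contact form* if $\omega\wedge d\omega$ does not vanish.

PROPOSITION 2.4 (Darboux; cf. [8, Theorem 2.5.1]). *For a contact form $\omega$ and any point of the manifold, there are local coordinates $(a,h)\in\mathbb C\times\mathbb R$, centered at that point, in which $\omega=dh+\operatorname{Im}(\bar a\,da)$.*

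## 3. Divergent Products of Resolvents

Our main result is the following. The functions in it are support functions of compact convex sets, so they are finite and Lipschitz.

THEOREM 3.1. *Let $N,d\ge3$ and $(N,d)\neq(3,3)$. There exist $\beta>0$ and support functions $\varphi_1,\dots,\varphi_N$ of compact convex subsets of $\mathbb R^d$, with $0\in Z$, that have the following property. For every nonincreasing sequence of steps with*

$$(3.1)\quad \liminf_{n\to\infty}\lambda_n\sqrt n\,(\log n)^\beta>0$$

*and every $x_1$, the first coordinate of the sequence (1.2) tends to $+\infty$.*

*Moreover, for $N\ge3$, any prescribed $\beta\in(0,\frac12-\frac1N)$ can be achieved when $d$ is sufficiently large.*

The proof is divided into four lemmata. The first reduces the theorem to the existence of a suitable curve of polygons.

Let $E$ be a Euclidean space and let $Q=(q^1,\dots,q^N):[0,1]\to E^N$. With $q^0:=q^N$, put

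$$u^i:=q^{i-1}-q^i,\qquad p_i(s,t):=\langle q^i(s),u^i(s)-u^i(t)\rangle .$$

For $0<\alpha\le1$, we call $Q$ a *curve of order $\alpha$* if, for all $s<t$ and all $i$,

$$(3.2)\quad c(t-s)^\alpha\le p_i(s,t)\le C(t-s)^\alpha,\qquad\|Q(t)-Q(s)\|^2\le C(t-s)^\alpha .$$

LEMMA 3.1. *Given a curve of order $\alpha$ in $E^N$, there is $L\ge2$ with the following property. Suppose that $\ell_j>0$, $\sum_{j\ge1}\ell_j\le1$ and $\frac12\le\ell_{j+1}/\ell_j\le2$. Then there are support functions $\varphi_1,\dots,\varphi_N$ of compact convex subsets of $\mathbb R\times E$, with $0\in Z$, such that the first coordinate of every orbit of (1.2) tends to $+\infty$ whenever*

$$(3.3)\quad \sum_n\lambda_n^2\,\ell_{j(n)}^{\,\alpha}=\infty,\qquad j(n):=\min\{j\ge1:L^{-j}\le\lambda_n\}.$$

PROOF. Rescale $Q$ so that $c=1$ in (3.2). We have

$$p_i(s,t)+p_i(t,s)=\langle q^i(s)-q^i(t),u^i(s)-u^i(t)\rangle,$$

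so there is $C_*$ with $|p_i(s,t)|\le C_*|t-s|^\alpha$ for all $s,t$. Let $L=2(1+C_*)$.

For $1\le j\le\infty$ put $s_j=\sum_{k<j}\ell_k$, and write $Q_j$, $q_j^i$ and $u_j=(u_j^i)_i$ for the values at $s_j$. Put $\gamma_j=L^{-j}\ell_j^\alpha$ and $\gamma_\infty=0$. Let $\varphi_i$ be the support function of

$$F_i:=\overline{\operatorname{conv}}\,\{(-\gamma_j,u_j^i):1\le j\le\infty\}.$$

Since $\partial\varphi_i(0)=F_i$ and $\sum_i(0,u_\infty^i)=0$, we have $0\in Z$.

We claim that, for every finite $j$,

$$(3.4)\quad b\ge\gamma_j+L^{-j}\langle q_j^i,e-u_j^i\rangle\qquad\text{for all }(-b,e)\in F_i .$$

It suffices to check this at the points $(-\gamma_k,u_k^i)$, where the right side equals $\gamma_j-L^{-j}p_i(s_j,s_k)$. For $k=j$ there is equality, and for $k>j$ the right side is nonpositive. For $k<j$, both $\ell_j$ and $s_j-s_k$ are at most $2^{j-k}\ell_k$. So the right side is at most $L^{-j}(1+C_*)2^{j-k}\ell_k^\alpha\le\gamma_k$. This proves (3.4).

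Now consider an orbit. Write $v_n^i=(-b_n^i,e_n^i)\in F_i$, $b_n=\sum_ib_n^i$ and $e_n=(e_n^i)_i$. A tilde indicates that only $E$-components are used. Since $b_n^i\ge0$, no resolvent decreases the first coordinate.

Suppose that this coordinate does not tend to $+\infty$. Then $\sum\lambda_nb_n<\infty$, and for some integer $h\ge0$ the first coordinates of all the $y_n^i$ are bounded in absolute value by $L^h/2$.

The vector $v_n^i$ maximizes $\langle\cdot,y_n^i\rangle$ over $F_i$. Compare it with $(-\gamma_j,u_j^i)$, sum over $i$, and apply the algebraic identity (2.3) in $E$. As $\sigma u_j=0$, this gives

$$(3.5)\quad \tilde r_n\le\tfrac12L^h\lambda_n(N\gamma_j+b_n)+\lambda_n^2P(e_n,u_j).$$

We have $Mu_j=q_j^N\mathbf 1-Q_j$. Hence, by (2.1) and (3.4),

$$P(e_n,u_j)\le\langle Mu_j,u_j-e_n\rangle\le L^j(b_n-N\gamma_j)+\lambda_n^{-1}\langle q_j^N,\tilde x_{n+1}-\tilde x_n\rangle .$$

Take $j=j(n)+h$, so that $L^h\le\lambda_nL^j\le C$. Then (3.5) yields

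$$\tilde r_n+\tfrac N2\lambda_n^2\,\ell_{j(n)+h}^{\,\alpha}\le C\lambda_nb_n+\big\langle\lambda_nq_{j(n)+h}^N,\ \tilde x_{n+1}-\tilde x_n\big\rangle .$$

The sequence $\lambda_nq^N_{j(n)+h}$ has bounded variation. Indeed, $Q$ is bounded, $\{\lambda_n\}$ is monotone, and $j(n+1)\ne j(n)$ implies $\lambda_{n+1}<L^{-j(n)}$. Abel summation therefore gives, for every $p$,

$$\tfrac12\|\tilde x_{p+1}\|^2+\tfrac N2\sum_{n\le p}\lambda_n^2\,\ell_{j(n)+h}^{\,\alpha}\le C+C\max_{n\le p+1}\|\tilde x_n\| .$$

It follows first that $\{\tilde x_n\}$ is bounded, and then that the series converges. Since $\ell_{j+h}\ge2^{-h}\ell_j$, this contradicts (3.3). □

A smooth curve cannot have order $\alpha<1$, so we turn to Weierstrass series. On $\mathbb C^D$ write $(a,a')=\sum_k\bar a_ka_k'$, and index the standard basis $\mathbf e_m$ modulo $D$. Let $0<\alpha<1$ and $B>1$, with $B^D\ge2$. For $m\in\mathbb Z$ put $\nu_m=B^m$ and

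$$a_m(t):=\nu_m^{-\alpha/2}(e^{\mathrm i\nu_mt}-1)\,\mathbf e_m,\qquad\mu_m(\tau):=\nu_m^{-\alpha/2}\min\{1,\nu_m\tau\}.$$

Define

$$a:=\sum_ma_m,\qquad\chi(\tau):=\sum_m\nu_m^{-\alpha}(e^{\mathrm i\nu_m\tau}-1).$$

In the rest of this section $0\le s<t\le1$, $\tau=t-s$, and $\Delta$ denotes the increment from $s$ to $t$. Splitting the sums at $\nu_m\tau=1$, we see that

$$\|\Delta a\|\le2\sum_m\mu_m(\tau)\le C\tau^{\alpha/2},\qquad|\chi(\tau)|\le C\tau^\alpha .$$

LEMMA 3.2. *There is a function $\psi:[0,1]\to\mathbb C$ with $\psi(0)=0$ and $|\Delta\psi|\le C\tau^{\alpha/2}$ such that*

$$(3.6)\quad \big|(a(s),\Delta a)-\Delta\psi-\chi(\tau)\big|\le6\sum_{|m-l|\ge D}\mu_m(\tau)\mu_l(\tau).$$

PROOF. Direct multiplication gives $\sum_m(a_m(s),\Delta a_m)=\chi(\tau)-\Delta\chi$. For $m\ne l$ let

$$T_{ml}(s,t):=\int_s^t\big(a_m(\theta)-a_m(s),\,a_l'(\theta)\big)\,d\theta .$$

This vanishes unless $|m-l|\ge D$. We claim that $|T_{ml}(s,t)|\le6\mu_m\mu_l$, where $\mu_m=\mu_m(\tau)$.

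If $\nu_l\tau\le1$, a direct estimate gives the bound $2\mu_m\mu_l$. If $\nu_m\tau\le1$, the same bound follows after an integration by parts. Otherwise, integrating the exponentials gives

$$|T_{ml}(s,t)|\le\Big(\frac{2\nu_l}{|\nu_l-\nu_m|}+2\Big)\mu_m\mu_l\le6\mu_m\mu_l,$$

because $B^D\ge2$.

Now put $\psi(t)=\sum_{m\ne l}T_{ml}(0,t)-\chi(t)$. Since $a_m(0)=0$, we have

$$T_{ml}(0,t)-T_{ml}(0,s)=(a_m(s),\Delta a_l)+T_{ml}(s,t).$$

Summing over $m\ne l$ proves (3.6). The estimate for $\Delta\psi$ follows from (3.6). □

LEMMA 3.3. *If $(N,\dim E)$ equals $(4,2)$ or $(3,3)$, then $E^N$ contains a curve of some order $\alpha<1$.*

PROOF. On $E^N$ consider the $1$-forms

$$\omega_i:=-\langle q^i,du^i\rangle=\langle q^i,dq^i-dq^{i-1}\rangle .$$

We first find a three-dimensional submanifold on which they all restrict to the same contact form.

For $N=4$ and $E=\mathbb R^2$, consider the parallelograms $(p,q,-p,-q)$. On them

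$$\omega_1=\omega_3=\langle p,dp+dq\rangle,\qquad\omega_2=\omega_4=\langle q,dq-dp\rangle .$$

Thus $\omega_1-\omega_2=df$, where $f=\frac12\|p\|^2-\frac12\|q\|^2+\langle p,q\rangle$. At the point $p=q=(1,0)$,

$$df\wedge\omega_1\wedge d\omega_1=2\,dp_1\wedge dq_1\wedge dp_2\wedge dq_2\ne0 .$$

So, near this point, the level set of $f$ through it is the required submanifold.

For $N=3$, let $E=\mathbb C\times\mathbb R$ and $\zeta=e^{2\pi\mathrm i/3}$. The third iterate of the map $c\mapsto c-1/c$ increases continuously from $-\infty$ to $+\infty$ on $(\frac{\sqrt5-1}2,1)$, so it has a fixed point. Hence there are real numbers $c_1,c_2$ and $c_3=c_0$ with $c_k(c_k-c_{k-1})=1$ for $k=1,2,3$. On the triangles $q^k=(\zeta^ka,c_kh)$, with $(a,h)\in\mathbb C\times\mathbb R$, we obtain

$$\omega_k=\operatorname{Re}\big((1-\bar\zeta)\,\bar a\,da\big)+h\,dh .$$

This does not depend on $k$. It is a contact form near $(a,h)=(0,1)$, because $\operatorname{Im}\zeta\ne0$.

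In both cases, fix coordinates as in Proposition 2.4 on a closed ball around the origin. Apply Lemma 3.2 with $D=1$, $B=2$ and $\frac12\le\alpha<1$. Summing geometric series, and using $\sin x\ge x/2$ on $[0,1]$, we get

$$(3.7)\quad \sum_m\mu_m(\tau)\le10\,\tau^{\alpha/2},\qquad\operatorname{Im}\chi(\tau)\ge\Big(\frac1{4(1-2^{\alpha-1})}-4\Big)\tau^\alpha .$$

Let $Q(t)$ be the point with coordinates $g(t)=(\varepsilon a(t),-\varepsilon^2\operatorname{Im}\psi(t))$. For $\varepsilon$ small enough, depending on $\alpha$, the curve $g$ stays in the ball and $\|\Delta g\|\le21\varepsilon\tau^{\alpha/2}$. Taylor's formula and (3.6) give

$$p_i(s,t)=\varepsilon^2\operatorname{Im}\big((a(s),\Delta a)-\Delta\psi\big)+O(\|\Delta g\|^2)=\varepsilon^2\big(\operatorname{Im}\chi(\tau)+O(\tau^\alpha)\big).$$

The constant in the last $O$ is independent of $\alpha$ and $\varepsilon$. The coefficient of $\tau^\alpha$ in (3.7) tends to infinity as $\alpha\to1$. Hence (3.2) holds when $\alpha$ is close to $1$. □

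LEMMA 3.4. *If $N\ge3$ and $2/N<\alpha<1$, then $E^N$ contains a curve of order $\alpha$ for some finite-dimensional $E$.*

PROOF. Let $\zeta=e^{-2\pi\mathrm i/N}$ and $\eta=1-\bar\zeta$. The number $(\log B)\tau^{-\alpha}\chi(\tau)$ is a Riemann sum, with mesh $\log B$, for the function $x\mapsto e^{-\alpha x}(\exp(\mathrm ie^x)-1)$. This function is continuous and decays exponentially at both ends of $\mathbb R$. So, as $B\downarrow1$, the sums converge to the integral (2.8), uniformly in $\tau$. Moreover,

$$\operatorname{Re}\big(\eta\,\Gamma(-\alpha)e^{-\mathrm i\pi\alpha/2}\big)=2|\Gamma(-\alpha)|\sin\frac\pi N\,\sin\Big(\frac{\pi\alpha}2-\frac\pi N\Big)>0 .$$

We may therefore fix $B>1$ and $c_0>0$ such that $\operatorname{Re}(\eta\chi(\tau))\ge3c_0\tau^\alpha$ for all $\tau$.

The numbers $\tau^{-\alpha/2}\mu_m(\tau)$ decay geometrically on both sides of $\nu_m\tau=1$. Hence, for large $D$, the right side of (3.6) is at most $c_0\tau^\alpha/2$ for all $\tau$. Fix such a $D$ with $B^D\ge2$.

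Let $E=\mathbb C^D\times\mathbb C$ and $q^k=\zeta^k(a,h)$. Here $h>0$ is defined by

$$\tfrac12(\operatorname{Re}\eta)\,h^2=H-\operatorname{Re}(\eta\psi),$$

and $H$ is a large constant. Then $u^k=-\eta q^k$, and

$$p_k(s,t)=\operatorname{Re}\Big(\eta\big((a(s),\Delta a)-\Delta\psi\big)\Big)-\tfrac12(\operatorname{Re}\eta)(\Delta h)^2 .$$

Since $|\eta|\le2$ and $(\Delta h)^2\le C\tau^\alpha/H$, we obtain $p_k(s,t)\ge c_0\tau^\alpha$ for large $H$. The upper bounds in (3.2) follow from the same estimates. □

PROOF OF THEOREM 3.1. Suppose that $E^N$ contains a curve of order $\alpha<1$, and let $0<\beta<(1-\alpha)/2$. Choose $\varepsilon\in(0,1]$ with $2\beta+(1+\varepsilon)\alpha\le1$. Apply Lemma 3.1 with $\ell_j=c(j+2)^{-1-\varepsilon}$, where $c$ is small.

Under (3.1) we have $j(n)=O(\log n)$. So, for large $n$, the terms in (3.3) are at least $c/(n\log n)$, and the series diverges. This gives the conclusion with $d=1+\dim E$.

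Lemma 3.3 covers $(N,d)=(4,3)$ and $(3,4)$, and hence all larger pairs. Lemma 3.4, with $\alpha$ close to $2/N$, gives the last assertion. □

## 4. Products of Resolvents in the Plane

In dimension two the admissible steps can be described completely, and the description is the same for all $N\ge2$.

THEOREM 4.1. *Let $N\ge2$. A nonincreasing positive sequence $\{\lambda_n\}$ is $(N,2)$-admissible if and only if*

$$(4.1)\quad \sum_n\lambda_n=\infty\qquad\text{and}\qquad\sup_nn\lambda_n^2<\infty .$$

PROOF. *Necessity.* If $\sum\lambda_n<\infty$, take $\varphi_1=\|\cdot\|$, let the other functions vanish, and start with $\|x_1\|>\sum\lambda_n$.

Next suppose that $\sup n\lambda_n^2=\infty$. It suffices to treat $N=2$. The curve $q^1(s)=-q^2(s)=1+s$ in $E^2$, with $E=\mathbb R$, satisfies $p_i(s,t)=2(1+s)(t-s)$. So it has order $1$.

With $L$ and $j(n)$ from Lemma 3.1, put $k_j=\sum_{j(n)=j}\lambda_n^2\in[0,\infty]$. If $\{k_j\}$ were bounded, then at most $CL^{2j}$ indices would satisfy $j(n)=j$. This would give $n\le CL^{2j(n)}\le C\lambda_n^{-2}$, contrary to our assumption.

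Hence there is a summable positive sequence $\{\ell_j'\}$ with $\sum k_j\ell_j'=\infty$. Lemma 3.1 applies with $\ell_j=c\sum_i2^{-|i-j|}\ell_i'$ and produces divergent orbits.

*Sufficiency.* By Proposition 2.3, we may assume that $Z$ is not a singleton, and it is enough to prove $\sum\rho_j<\infty$ when the origin lies in the relative interior of $Z$. After a rotation, $[-r,r]\times\{0\}\subset Z$ for some $r>0$. Denote coordinates by subscripts. Then $\varphi_i(\pm r,0)=\pm rw_1^i$, so

$$(4.2)\quad \varphi_i^*(v)\ge r|v_1-w_1^i|\qquad(v\in\mathbb R^2).$$

By (4.1) we have $|I_j|\le C4^j$. Hence $K_j\le C$ and $\rho_j\le C$.

For $\varepsilon\ge0$ let

$$G_i(\varepsilon):=\{v\in\mathbb R^2:\|v\|\le R,\ \varphi_i^*(v)\le\varepsilon\}.$$

This is a compact convex set containing $w^i$. Let $H_i(\varepsilon)$ be its projection onto the second axis, and let $\Omega(\varepsilon)$ be the sum of the lengths of these $N$ intervals. The function $\Omega$ is nondecreasing and bounded by $2NR$.

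Fix $T$ and put $X=2+\max_{j\le T}X_j$. The constants below do not depend on $T$. Let $j\le T$ with $\rho_j>0$, put $g=\Phi^*(U_j)$, and let $0\le\varepsilon\le g$.

We construct a comparison vector $V$. Note that $U_j^i\in G_i(g)$. Move the second coordinate of each $U_j^i$ to the nearest point of $H_i(\varepsilon)$. The total displacement is at most $\Omega(g)-\Omega(\varepsilon)$.

Since $0=\sum_iw_2^i\in\sum_iH_i(\varepsilon)$, we can then move these numbers inside their intervals, all in the same direction, until their sum is zero. The additional displacement is at most $\Omega(g)-\Omega(\varepsilon)+\|\sigma U_j\|$. Lift the resulting numbers to points $V^i\in G_i(\varepsilon)$. By (4.2),

$$\Phi^*(V)\le N\varepsilon,\qquad\|\sigma V\|\le N\varepsilon/r,\qquad\|V-U_j\|\le C\big(\Omega(g)-\Omega(\varepsilon)+\|\sigma U_j\|+g\big).$$

Substituting in (2.6) and using (2.7), we obtain

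$$(4.3)\quad \rho_j\le K_j\Big[C_1\big(\Omega(g)-\Omega(\varepsilon)+g+2^jX\varepsilon\big)-2^jg\Big]+C2^{-j}X,$$

where we may take $C_1\ge1$.

The finitely many $j$ with $2^j<4C_1$ contribute at most $C$ to $\sum\rho_j$. Consider the others. If $g=0$, then $\rho_j\le C2^{-j}X$. Otherwise choose $k\in\mathbb Z$ with $2^{-k-1}<g\le2^{-k}$. Let $h$ be the least integer with $2^h\ge4C_1X$, and put

$$\delta_k:=\Omega(2^{-k})-\Omega(2^{-k-1-h}).$$

These numbers satisfy $\sum_{k\in\mathbb Z}\delta_k\le2NR(h+1)\le C\log X$. There are two cases.

- If $2^{j-k}\ge4C_1\delta_k$, take $\varepsilon=2^{-h}g$. The bracket in (4.3) is at most $C_1\delta_k-2^{j-1}g\le0$.
- If $2^{j-k}<4C_1\delta_k$, take $\varepsilon=g$. The bracket is at most $C2^{j-k}X$.

For fixed $k$, the sum of $2^{j-k}$ over the $j$ in the second case is at most $8C_1\delta_k$. Therefore

$$\sum_{j\le T}\rho_j\le CX\log X .$$

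On the other hand, $(X-2)^2\le\|x_1\|^2+2\sum_{j\le T}\rho_j$. Thus $X$ is bounded independently of $T$, and $\sum\rho_j<\infty$. □

## 5. Convergence in Higher Dimensions

In Theorem 3.1, exponents close to $\frac12-\frac1N$ were obtained only in high dimensions. The next result shows that this restriction is necessary.

THEOREM 5.1. *Let $N\ge2$ and $d\ge1$. There is $\beta_0\ge0$, with $\beta_0=0$ if $N=2$ and $\beta_0<\frac12-\frac1N$ if $N\ge3$, for which the following holds. If $\beta>\beta_0$, then every nonincreasing positive sequence with*

$$(5.1)\quad \sum_n\lambda_n=\infty,\qquad\lambda_n=O\big(n^{-1/2}(\log n)^{-\beta}\big)$$

*is $(N,d)$-admissible.*

We need two lemmata. The first is where finite dimension improves the exponent.

LEMMA 5.1. *Let $A=5N^2\dim\mathbf V_0$. For each $k$ there is $C_k$ such that, whenever $V_0,\dots,V_k\in\mathbf V_0$ satisfy $P(V_i,V_l)\ge0$ for $i<l$,*

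$$\sum_{i=1}^k\|V_i-V_{i-1}\|^2\le A\|V_k-V_0\|^2+C_k\sum_{i<l}P(V_i,V_l).$$

PROOF. Put $W_i=V_i-V_{i-1}$. For $i<l$,

$$\langle MW_i,W_l\rangle=P(V_i,V_l)-P(V_i,V_{l-1})-P(V_{i-1},V_l)+P(V_{i-1},V_{l-1}).$$

So it suffices to prove, for arbitrary $W_1,\dots,W_k\in\mathbf V_0$, that

$$\sum_i\|W_i\|^2\le A\Big\|\sum_iW_i\Big\|^2+C_k\max_{i<l}|\langle MW_i,W_l\rangle| .$$

By homogeneity and compactness, we only need strict inequality when the maximum is zero and the $W_i$ do not all vanish.

In that case the matrix $(\langle MW_i,W_l\rangle)$ is triangular, with diagonal entries $\frac12\|W_i\|^2$. So the nonzero $W_i$ are linearly independent, and there are at most $\dim\mathbf V_0$ of them. The partial sums $\Sigma_i=W_1+\dots+W_i$ satisfy

$$\tfrac12\|\Sigma_i\|^2=\langle M\Sigma_i,\Sigma_i\rangle=\langle M\Sigma_i,\Sigma_k\rangle .$$

Hence $\|\Sigma_i\|\le N\|\Sigma_k\|$ and $\|W_i\|\le2N\|\Sigma_k\|$. This gives $0<\sum_i\|W_i\|^2\le\frac45A\|\Sigma_k\|^2$. □

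LEMMA 5.2. *There is $\alpha\le1$, with $\alpha=1$ if $N=2$ and $\alpha>2/N$ if $N\ge3$, that depends only on $N$ and $d$ and has the following property. If $V_1,\dots,V_m$ lie in the unit ball of $\mathbf V_0$ and $P(V_j,V_k)\ge\delta>0$ for all $j<k$, then $m\le C(1+\delta^{-1/\alpha})$.*

PROOF. For $N=2$, (2.2) gives $P(u,v)\le\frac14(\|v\|^2-\|u\|^2)$, and the assertion follows by telescoping.

Let $N\ge3$, $m\ge4$ and $\alpha\in[2/N,3/4]$. All constants below are uniform in $m$ and $\alpha$. Define $V(t)=V_j$ on $[j-1,j)$ and $V(t)=0$ outside $[0,m)$. Put

$$\mathcal E(\tau):=\int_{\mathbb R}\|V(t+\tau)-V(t)\|^2dt,\qquad\mathcal P(\tau):=\int_0^{(m-\tau)_+}P(V(t),V(t+\tau))\,dt\ge0 .$$

Write $[F]=\int_0^\infty F(\tau)\tau^{-1-\alpha}d\tau$. Both $[\mathcal E]$ and $[\mathcal P]$ are finite, and $[\min\{\tau,m\}]\le Cm^{1-\alpha}$.

We first bound $[\mathcal P]$ by $[\mathcal E]$. Extending the integral in $\mathcal P(\tau)$ to $\mathbb R$ changes it by at most $C\min\{\tau,m\}$. By (2.2) and Plancherel's theorem, the extended integral equals

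$$-\tfrac14\mathcal E(\tau)+\int_{\mathbb R}\theta(\xi)\sin(\xi\tau)\,d\xi$$

for a function $\theta$ with $|\theta|\le\|S\|\,\|\widehat V\|^2$. Also,

$$\mathcal E(\tau)=2\int_{\mathbb R}\|\widehat V(\xi)\|^2(1-\cos\xi\tau)\,d\xi .$$

Since $\widehat V(\xi)=O(1/|\xi|)$, we may integrate in $\tau$ first. Formula (2.8) then yields

$$(5.2)\quad [\mathcal P]\le\epsilon(\alpha)[\mathcal E]+Cm^{1-\alpha},\qquad\epsilon(\alpha):=\tfrac14\Big(\cot\frac\pi N\,\tan\frac{\pi\alpha}2-1\Big).$$

For the reverse bound, fix $k$ with $Ak^{3/4}\le k/2$. Apply Lemma 5.1 to $V(t),V(t+\tau),\dots,V(t+k\tau)$ whenever all these arguments lie in $[0,m)$. The set of $t$ for which only some of them lie there has measure at most $C\min\{\tau,m\}$. Integration in $t$ gives

$$k\,\mathcal E(\tau)\le A\,\mathcal E(k\tau)+C\sum_{i=1}^k\mathcal P(i\tau)+C\min\{\tau,m\}.$$

Since $[F(k\,\cdot)]=k^\alpha[F]$, the first term on the right can be absorbed, and we obtain

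$$(5.3)\quad [\mathcal E]\le C_2\big([\mathcal P]+m^{1-\alpha}\big).$$

As $\epsilon(2/N)=0$, we can choose $\alpha>2/N$ with $C_2\epsilon(\alpha)\le\frac12$. Then (5.2) and (5.3) imply $[\mathcal P]\le Cm^{1-\alpha}$. Finally, $\mathcal P(\tau)\ge\delta m/2$ for $1\le\tau\le2$. Hence $\delta m\le Cm^{1-\alpha}$. □

PROOF OF THEOREM 5.1. Take $\alpha$ from Lemma 5.2 and put $\beta_0=(1-\alpha)/2$. We may assume that $\beta_0<\beta\le1/2$. Fix any origin in $Z$.

By (5.1) we have $|I_j|\le C4^jj^{-2\beta}$, so $\sum_{n\in I_j}\lambda_n^2\le Cj^{-2\beta}$. Together with (2.5), this gives $\rho_j\le Cj^{-2\beta}$ and $X_j\le C\sqrt j$.

For large $T$ and $\delta\ge1/T$, let

$$\mathcal J(\delta):=\{j\in(T,2T]:\rho_j\ge\delta T^{-2\beta}\}.$$

For $j\in\mathcal J(\delta)$, these bounds and (2.7) give

$$\rho_j/K_j\ge c\delta,\qquad K_j\ge cT^{-2},\qquad\|\sigma U_j\|\le C2^{-j}T^{5/2}.$$

For $j<k$ in $\mathcal J(\delta)$, inequality (2.6) with $V=U_k$ therefore yields

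$$P(U_j,U_k)\ge c\delta-C2^{j-k}T^3 .$$

Projecting $U_j$ and $U_k$ onto $\mathbf V_0$ changes the left side by at most $C2^{-T}T^3$. So, when $T$ is large and $k-j\ge5\log_2T$, the value of $P$ at the projected pair is at least $c\delta/2$.

The projected vectors have norm at most $R$. We rescale them and apply Lemma 5.2 to each residue class modulo $\lceil5\log_2T\rceil$. This gives

$$|\mathcal J(\delta)|\le C(1+\delta^{-1/\alpha})\log T .$$

Integrating this estimate over $\delta$, we find

$$\sum_{T<j\le2T}\rho_j\le T^{-2\beta}\Big(T^{1-\alpha}+\int_{T^{-\alpha}}^C|\mathcal J(\delta)|\,d\delta\Big)\le CT^{1-\alpha-2\beta}(\log T)^2 .$$

Since $2\beta>1-\alpha$, summation over dyadic $T$ gives $\sum\rho_j<\infty$. Proposition 2.3(i) completes the proof. □

## 6. Particular Cases

### 6.1. The Steps $c/\sqrt n$

These steps satisfy both (3.1) and (4.1). Theorems 3.1 and 4.1 therefore give the following result.

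COROLLARY 6.1. *Let $c>0$. The sequence $\lambda_n=c/\sqrt n$ is $(N,d)$-admissible for every $N$ if and only if $d\le2$.*

In the examples of Theorem 3.1 one coordinate tends to $+\infty$, so the averages $\sum_{k\le n}\lambda_kx_k/\sum_{k\le n}\lambda_k$ diverge as well. Thus Passty's ergodic theorem does not extend to these steps, even for Lipschitz convex functions on $\mathbb R^3$.

### 6.2. The Critical Exponent

Let $\beta(N,d)$ be the infimum of the numbers $\beta\ge0$ for which every nonincreasing positive sequence satisfying (5.1) is $(N,d)$-admissible. Combining our three theorems, we arrive at the following description.

COROLLARY 6.2. *Let $N\ge2$ and $d\ge1$.*

*(i) If $N=2$ or $d\le2$, then $\beta(N,d)=0$.*

*(ii) If $N,d\ge3$ and $(N,d)\ne(3,3)$, then $0<\beta(N,d)<\frac12-\frac1N$.*

*(iii) For each $N$, $\lim_{d\to\infty}\beta(N,d)=\frac12-\frac1N$.*

We have not determined the exact values in (ii), nor whether $\beta(3,3)$ is positive. For $N=2$ and $d\ge3$, the endpoint $\beta=0$ is not treated here.
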